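# A Local Clustering Algorithm with Polylogarithmic Approximation Ratio and its Application to Sublinear-Time Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the square root in the guarantees of local clustering algorithms can be removed while keeping their running time sensitive to the output. Let $S$ be a set of volume at most $k$ and conductance at most $\phi$ in an arbitrary graph. Started at a random vertex of $S$, our algorithm finds a cluster $C$ that lies mostly inside $S$ and has conductance $\phi\log^{O(1/\epsilon)}k$. It runs in time $\mathrm{vol}(C)\cdot k^{\epsilon}\phi^{-O(\log\log 1/\phi)}$. More generally, it obtains conductance $\phi^{1-2^{-r}}\log^{O(1/\epsilon)}k$ in time $\mathrm{vol}(C)\cdot k^{\epsilon}\phi^{-r}$.

The algorithm rests on a new reversible random walk that can be simulated locally. This walk leaves no set faster than the ordinary walk does, and on sets of volume at most $k$ it satisfies a Cheeger inequality without a square root.

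As an application, we give query access to a partition of a graph into pieces of volume about $k$, with the same approximation ratio. For conductances that are not too small, the time per query is sublinear in the size of the graph whenever the number of pieces is polynomial.

## 1 Introduction

A local clustering algorithm receives one vertex of a graph that is too large to read. It must produce a sparse cut around that vertex, at a cost governed by the size of its answer. The published algorithms that do this on arbitrary graphs are spectral: if the vertex lies in a set of conductance $\phi$, they return a set of conductance about $\sqrt\phi$. Algorithms that read the whole graph use flows, and lose only a polylogarithmic factor.

In Section 2 we obtain the second kind of guarantee with a local algorithm. In Section 3 we use the same construction to partition graphs in sublinear time.

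### 1.1 Local Clustering

Spielman and Teng [ST] posed the problem and solved it with their algorithm `Nibble`. Suppose that the starting vertex is drawn according to degree from a set of volume at most $k$ and conductance at most $\phi$. The table gives the conductance of the output and the work per unit of output volume. Polylogarithmic factors are omitted from the last column.

| algorithm | conductance | work / volume |
|---|---|---|
| Spielman and Teng [ST] | $O(\sqrt{\phi\log^3 n})$ | $\phi^{-2}$ |
| Andersen, Chung and Lang [ACL] | $O(\sqrt{\phi\log n})$ | $\phi^{-1}$ |
| Andersen and Peres [AP] | $O(\sqrt{\phi\log n})$ | $\phi^{-1/2}$ |
| Oveis Gharan and Trevisan [OT] | $O(\sqrt{\phi/\epsilon})$ | $k^\epsilon\phi^{-1/2}$ |
| this paper, with $r$ levels | $\phi^{1-2^{-r}}\log^{O(1/\epsilon)}k$ | $k^\epsilon\phi^{-r}$ |

Kwok and Lau [KL] independently obtained the conductance bound of [OT]. Li, Xu, Yang and Zhou [LXYZ] recently reduced the time needed for conductance $O(\sqrt{\phi\log k})$ to $k^{1+o(1)}$. Guarantees better than a square root have been proved when the target is well connected or expands in some further sense [ZLM, OZ, KLL, WFHMR], and when the algorithm is given a set that already overlaps the target substantially [OZ, FWY].

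Our algorithm, `Graze`, needs one vertex and no assumption on the target. With $r=\lceil\log_2\log_2(1/\phi)\rceil$ levels, its approximation ratio is polylogarithmic. The work per unit of volume is then $k^{\epsilon+o(1)}$ for all $\phi\ge k^{-o(1/\log\log k)}$. For smaller $\phi$ we fall short of what one would like: our dependence on $1/\phi$ is polynomial for each fixed $r$, but slightly superpolynomial when the ratio is polylogarithmic.

A random walk needs $L^2$ steps to cross a path of length $L$, and it can only be trusted to stay in the target for $1/\phi$ steps. We speed the walk up with shortcuts. Around its current position the walk samples a set, which we call a *container*. It builds a cut-approximating tree of the container, in the sense of Räcke [R], and jumps along that tree. The faster walk finds better containers, and these provide better shortcuts. Each repetition takes the square root of the approximation ratio.

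Two difficulties arise. First, the containers must not favor the edges that leave the target. We ensure this by making each container equally likely to be sampled from each of its vertices, as happens for evolving sets [AP]. Second, one step of the walk may cost as much as the entire output, so we cannot find a cluster by running a separate walk for each of its vertices. We use a branching walk instead, in which a few particles take expensive steps and their many descendants take cheap ones. It can miss parts of a cluster, and we prove that those parts can be cut out and covered by smaller containers.

The idea of accelerating a walk with flows appears in the work of Chen, Lovász and Pak [CLP], where the flows are computed globally.

### 1.2 Sublinear-Time Partitioning

Consider the problem of removing few edges so that every remaining component has volume at most $k$. Even, Naor, Rao and Schieber [ENRS] gave a logarithmic bicriteria approximation that reads the whole graph. A *partition oracle*, introduced by Hassidim, Kelner, Nguyen and Onak [HKNO], instead reports the piece containing a given vertex, consistently over all queries. Kumar, Seshadhri and Stolman [KSS] built an efficient oracle for minor-closed families from the truncated walks of [ST].

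We give an oracle for arbitrary graphs. If the best partition cuts a $\phi$ fraction of the edges, ours cuts a $\phi^{1-2^{-r}}\log^{O(1/\epsilon)}k$ fraction, and its pieces have volume $k\log^{O(1/\epsilon)}k$. A query takes expected time $k^{1+\epsilon}\phi^{-r}$. In a graph with $m$ edges and with $k=m^{1-2\epsilon}$, this is at most $m^{1-\epsilon}\phi^{-r}$.

## 2 Clusters and Conductance

Let $G=(V,E)$ be a simple undirected graph without isolated vertices. In unit time we may ask for the degree $d(u)$ of a vertex, or for any one of its neighbors. For $S\subseteq V$, we write $\mu(S)=\sum_{u\in S}d(u)$ for its volume, $\chi_S$ for its indicator, and $G(S)$ for the subgraph it induces. We set
$$\partial(S)=|E(S,V-S)|\qquad\text{and}\qquad \Phi(S)=\partial(S)/\mu(S).$$
Our clusters have volume at most $2k$, so $\Phi$ is their usual conductance when $k\le\mu(V)/4$.

With access to the whole graph, the minimum conductance can be approximated within $O(\log n)$ by linear programming [LR], and within $O(\sqrt{\log n})$ by semidefinite programming [ARV]. We use two global algorithms, and we apply them only to subgraphs that we have already read. One is the deterministic algorithm of [B+], which finds a minimum $s$–$t$ cut with polynomially bounded integer capacities in time $m^{1+o(1)}$. The other is the tree construction of [RST, P], which we state in Section 2.2.

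### 2.1 The Algorithm `Graze`

Fix $0<\epsilon\le1$. We assume that $k$ exceeds a constant depending on $\epsilon$, that $1/k\le\phi\le1$, and that $1\le r\le\lceil\log_2\ell\rceil$, where $\ell=\lceil\log_2k\rceil$.

We write $x\lesssim y$ if $x\le\ell^{O(1)}y$, with an absolute constant in the exponent. We let $\Lambda=\ell^{c_0}$, where $c_0$ is an absolute constant, chosen last, that is larger than all of these exponents. Our remaining parameters are

$$
\begin{aligned}
b&=\lceil 10/\epsilon\rceil, & J_i&=b\,(r-i+1)^2\quad(1\le i\le r),\\
T&=2^{\lfloor\log_2(1/(\phi\Lambda^{6b}))\rfloor}, & A_0&=\sqrt T,\qquad A_i=\Lambda^{4J_i}\sqrt{A_{i-1}},\\
\Gamma&=200\Lambda^{3b}, & \theta&=2^{\lceil\log_2(\Gamma A_{r-1}/T)\rceil}.
\end{aligned}
$$

As $\sum_{n\ge0}(n+2)^22^{-n}=22$, we have $A_{r-1}\le\Lambda^{88b}T^{2^{-r}}$. Hence
$$\theta\le\Lambda^{98b}\phi^{1-2^{-r}}=\phi^{1-2^{-r}}\log^{O(1/\epsilon)}k.\tag{1}$$
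If $\theta\ge1$, then single vertices satisfy all of our guarantees. We therefore assume $\theta<1$, which implies $1<T\le k$ and $A_i\ge1$. Since $k$ is large, we also have $J_i\le\ell$ and $\Lambda^{J_1+\dots+J_r}=k^{o(1)}$.

**Networks.** A *network* assigns a weight $c(u,v)\ge0$ to each unordered pair of distinct vertices, subject to $\sum_vc(u,v)\le d(u)$. Its walk moves from $u$ to $v$ with probability $c(u,v)/d(u)$, and otherwise stays at $u$. We define
$$\mathcal E(f)=\sum_{\{u,v\}}c(u,v)\,(f(u)-f(v))^2,\qquad \|f\|^2=\sum_ud(u)f(u)^2,\qquad \mathcal D(f)=\mathcal E(f)+\|f\|^2/T .$$
The network with weight 1 on each edge of $G$ is denoted $c_G$.

A network is *safe* if $\mathcal E(\chi_S)\le\partial(S)$ for every $S$. It is *$(s,A)$-tight* if for every $f:V\to[0,1]$ with $\mu(\operatorname{supp}f)\le s$ there is a set $U$ such that
$$\{f=1\}\subseteq U\subseteq\operatorname{supp}f\qquad\text{and}\qquad\partial(U)\le A\,\mathcal D(f).$$
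Here $\partial(U)$ counts edges of $G$, while $\mathcal D$ is measured in the network.

Let $\mathbb T=\{1,2,4,\dots,T\}$. If $P$ is the transition matrix of a network and $D\in\mathbb T$, then
$$Q_D=(I+D(I-P))^{-1}$$
describes a walk whose length is geometric with mean $D$. Its density $q_D(u,x)=Q_D(u,x)/d(x)$ is symmetric and at most 1.

We construct networks $c_i^s$ for levels $0\le i<r$ and real scales $1\le s\le k$, beginning with $c_0^s=c_G$. When discussing a level $i\ge1$, we abbreviate
$$J=J_i,\qquad M=\Lambda^J,\qquad s_j=k^{j/J},\qquad c^j=c_{i-1}^{s_j}.$$
The symbols $\mathcal D_j$, $Q_D^j$ and $q_D^j$ refer to $c^j$. A *$j$-move* from $y$ chooses $D\in\mathbb T$ uniformly and goes to a vertex drawn from $Q^j_D(y,\cdot)$.

**Containers.** A *label* is a pair $(j,t)$ with $1\le j\le J$, $t\in\{1,2,4,\dots\}$ and $s_{j-1}/4<t\le16s_j$. We call $j$ its *index*. We write $\mathcal L$ for the set of labels, and note that $|\mathcal L|\lesssim1$.

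Given a label, set $n_j=1$. For $0\le p<j$, let $n_p$ be the least element of $\{1,2,4,\dots\}$ that is at least $t/s_p$. In particular, $n_0=t$.

A *branching walk* from $x$ starts with one particle of generation $j$, placed at $x$. Each particle of generation $p\ge1$ has $n_{p-1}/n_p$ children of generation $p-1$, placed by independent $p$-moves from their parent. The $t$ particles of generation 0 are the *leaves*. A leaf at $u$ is *kept* with probability $1/d(u)$ if $d(u)\le s_j$, and is never kept otherwise.

A *container* rooted at $x$ is the set of positions of the kept leaves in $M$ independent branching walks from $x$. If this set has volume greater than $100Mk$, we replace it by the empty set. For $R\ne\emptyset$, let
$$w_{j,t}(R)=\frac1{Mt}\sum_xd(x)\Pr[\text{the container rooted at $x$ is }R].$$

Proposition 2.6 associates a network $c_R$ of shortcuts with each container. If $j\ge1$ is least with $s_j\ge s$, we define
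$$c_i^s=\frac13\Big(c_G+c^j+\frac1{|\mathcal L|}\sum_{(j',t)\in\mathcal L:\ j'\le j}\ \sum_Rw_{j',t}(R)\,c_R\Big).\tag{2}$$
By induction, these weights are non-decreasing in $s$. The next two procedures simulate the walk. The moves in `Grow` are carried out by `Step` at level $i-1$, and a step at level 0 goes to a random neighbor.

> $R=\mathtt{Grow}(i,u,j,t)$
>
> 1. If $d(u)>s_j$, return $\emptyset$.
> 2. Choose one of the $Mt$ leaves uniformly. Place it at $u$ and declare it kept.
> 3. For $p=1,\dots,j$, place its ancestor of generation $p$ by a $p$-move from its ancestor of generation $p-1$. Let $x$ be the last position.
> 4. Place all $M$ roots at $x$. Generate the remaining particles, and the container $R$, as above.
> 5. Let $N$ be the number of kept leaves at $u$. Return $R$ with probability $1/N$, and $\emptyset$ otherwise.

> $\mathtt{Step}(i,s,u)$
>
> Let $j\ge1$ be least with $s_j\ge s$. Do one of the following, each with probability $1/3$.
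>
> 1. Go to a random neighbor of $u$.
> 2. Call $\mathtt{Step}(i-1,s_j,u)$.
> 3. Choose $(j',t)\in\mathcal L$ uniformly. If $j'\le j$ and $R=\mathtt{Grow}(i,u,j',t)$ is non-empty, take one step in $c_R$. Otherwise stay at $u$.

To extract a cluster from a container, we use the flow computation of Lang and Rao [LaR]. Let $C_\eta(R)$ be the largest set minimizing $\partial(C)-\eta\mu(C)$ over $C\subseteq R$. It is found by one minimum cut computation, in which $V-R$ is the sink and each $u\in R$ is joined to the source with capacity $\eta\,d(u)$. Comparison with the empty set shows that $\partial(C_\eta(R))\le\eta\,\mu(C_\eta(R))$.

> $C=\mathtt{Graze}(G,v,k,\phi,\epsilon,r)$
>
> 1. For each label $(j,t)$ of level $r$, in order of increasing $t$, perform $40\ell\Lambda^b$ trials. Abandon any trial that takes more than $t\,k^{2\epsilon/3}\phi^{-r}$ time. In each trial:
>
>    (a) Set $R=\mathtt{Grow}(r,v,j,t)$ and $C=C_\theta(R)$.
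>
>    (b) Return $C$ if (C.1) $v\in C$, (C.2) $\mu(C)\ge t/\Gamma$, and (C.3) $\mu(C)\le2k$.
>
> 2. Return $\emptyset$.

Condition (C.2) lets us charge all the work done so far to the output.

**Theorem 2.1 (`Graze`).** *`Graze` always runs in time at most $k^{1+\epsilon}\phi^{-r}$, and it has the following properties.*

- *(G.1) If its output $C$ is non-empty, then*
$$v\in C,\qquad\mu(C)\le2k,\qquad\Phi(C)\le\theta\le\phi^{1-2^{-r}}\log^{O(1/\epsilon)}k,$$
*and the running time is at most $\mu(C)\,k^\epsilon\phi^{-r}$.*
- *(G.2) Let $\mu(S)\le k$ and $\Phi(S)\le\phi$, and let $v$ be drawn from $S$ according to degree. With probability at least $9/10$, the set $C$ is non-empty and $\mu(C\cap S)\ge(9/10)\mu(C)$.*

Most of the proof concerns the walks, and we state what we prove about them separately.

**Theorem 2.2 (Shortcut walks).** *For $0\le i<r$ and $1\le s\le k$, the network $c_i^s$ is safe and $(s,A_i)$-tight. The procedure $\mathtt{Step}(i,s,\cdot)$ performs a step of its walk in expected time at most $s\,k^{\epsilon/3+o(1)}\phi^{-i}$.*

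### 2.2 Basic Inequalities about Networks

The first three propositions hold for every network. We write $[a]$ for the point of $[0,1]$ nearest to $a$. We will often use two facts: $\mathcal E([f])\le\mathcal E(f)$, and the energy of a pointwise maximum or minimum is at most the sum of the energies.

**Proposition 2.3 (Smoothing).** *For all $f$ and $D$, we have $\mathcal E(f-Q_Df)\le\mathcal E(f)$ and $\|f-Q_Df\|^2\le D\,\mathcal E(f)$.*

*Proof.* In the inner product weighted by degrees, $I-P$ is positive semidefinite and $\mathcal E(f)=\langle f,(I-P)f\rangle$. The operator $I-Q_D$ multiplies an eigenvector of eigenvalue $\lambda$ by $D\lambda/(1+D\lambda)$. The square of this number is at most $\min(1,D\lambda)$. ∎

The next proposition breaks a function into pieces of small support. Its proof is a weighted form of the entropy method for bounding gradients of heat kernels (see [BDKY]), arranged like a Caccioppoli inequality.

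**Proposition 2.4 (Localization).** *Let $\psi:V\to[0,1]$, $D\in\mathbb T$ and $1\le t\le16k$. Set*
$$h_x(u)=\psi(u)\,\Big[2\sqrt{t\,q_D(u,x)}-1\Big].$$
*Then*
$$\sum_x\frac{d(x)}t\,\mathcal D(h_x)\lesssim\mathcal E(\psi)+\frac{\|\psi\|^2}D .$$

*Proof.* Write $q=q_D$, $\tau=1/(4t)$, $\lambda=\ln(4t)$ and $\bar a=\max(a,\tau)$. Let $F(a)=\bar a\ln(\bar a/\tau)-\bar a+\tau$. On $[0,1]$, its derivative $F'(a)=\ln(\bar a/\tau)$ lies between 0 and $\lambda$. We have
$$F(a)-F(a')-F'(a')(a-a')\ \ge\ \bar a\ln(\bar a/\bar a')-\bar a+\bar a'\ \ge\ \big(\sqrt{\bar a}-\sqrt{\bar a'}\big)^2.\tag{3}$$
The first inequality holds because $F'(a')(a-a')\le F'(a')(\bar a-\bar a')$. The second follows from $\ln z\le z-1$ with $z=\sqrt{\bar a'/\bar a}$.

Define
$$\Theta(u)=\sum_xd(x)F(q(u,x)),\qquad H(u,v)^2=\sum_xd(x)\Big(\sqrt{\bar q(u,x)}-\sqrt{\bar q(v,x)}\Big)^2 .$$
The identity $(I-P)Q_D=(I-Q_D)/D$ shows that $\sum_vc(u,v)(q(u,x)-q(v,x))$ is at most $1/D$ when $x=u$, and at most 0 otherwise. Applying (3) with $a=q(v,x)$ and $a'=q(u,x)$ therefore gives
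$$\sum_vc(u,v)H(u,v)^2\le\sum_vc(u,v)\,(\Theta(v)-\Theta(u))+\frac{\lambda\,d(u)}D.\tag{4}$$

If $\bar q(u,x)\neq\bar q(v,x)$, then $\big(\sqrt{\bar q(u,x)}+\sqrt{\bar q(v,x)}\big)^2\le4(q(u,x)+q(v,x))$. So, by Cauchy–Schwarz,
$$|\Theta(u)-\Theta(v)|\le\lambda\sum_xd(x)\,|\bar q(u,x)-\bar q(v,x)|\le\sqrt8\,\lambda\,H(u,v).$$

Let $\Xi=\sum_{\{u,v\}}c(u,v)(\psi(u)^2+\psi(v)^2)H(u,v)^2$. Multiplying (4) by $\psi(u)^2$ and summing over $u$, we obtain
$$\Xi\le\frac{\lambda\|\psi\|^2}D+\sqrt8\,\lambda\sum_{\{u,v\}}c(u,v)\,|\psi(u)^2-\psi(v)^2|\,H(u,v)\le\frac{\lambda\|\psi\|^2}D+4\lambda\sqrt{\mathcal E(\psi)\,\Xi}.$$
Thus $\Xi\le2\lambda\|\psi\|^2/D+16\lambda^2\mathcal E(\psi)$.

Finally, $h_x=\psi\zeta_x$, where $\zeta_x(u)=[2\sqrt{t\,\bar q(u,x)}-1]$. As $\zeta_x(u)^2\le4t\,q(u,x)$, we have $\sum_x(d(x)/t)\zeta_x(u)^2\le4$. From
$$h_x(u)-h_x(v)=\zeta_x(u)(\psi(u)-\psi(v))+\psi(v)(\zeta_x(u)-\zeta_x(v)),$$
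we conclude that $\sum_x(d(x)/t)\mathcal D(h_x)\le8\mathcal E(\psi)+8\Xi+4\|\psi\|^2/T$. ∎

We will use this proposition for all values of $D$ at once. Given $g:V\to[0,1]$, set
$$\psi_T=g,\qquad\psi_D=\big[4(g-Q_{2D}\,g)\big]\quad\text{for }D<T.$$
The *bumps* of $g$ are the functions
$$h_{D,x,t}=\psi_D\cdot\Big[2\sqrt{t\,q_D(\cdot,x)}-1\Big].$$
The support of a bump lies in $\operatorname{supp}g\cap\{q_D(\cdot,x)>1/(4t)\}$, so it has volume at most $4t$.

Given $Y\subseteq V$ and $t_*\le16k$, we say that a vertex $u$ is *caught* if there is a $D\in\mathbb T$ with
$$\psi_D(u)=1\qquad\text{and}\qquad Q_D\big(u,\{x\in Y:q_D(u,x)\ge2/t_*\}\big)\ge1/2.$$
We say that $u$ is *rough* if $g(u)-Q_1g(u)\ge1/4$.

**Proposition 2.5 (Sampling bumps).** *For each $x\in Y$ and each $t\in\{1,2,4,\dots\}$ with $t\le t_*$, draw the pair $(x,t)$ an independent Poisson number of times, with mean $4\ell\,d(x)/t$. For each draw, take the bumps $h_{D,x,t}$ for all $D\in\mathbb T$. Let $X_0$ be the set of caught or rough vertices at which none of these bumps equals 1. Then*
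$$\mathbf E\Big[\mu(X_0)+\sum_{h\text{ taken}}\mathcal D(h)\Big]\lesssim\mathcal D(g).$$

*Proof.* By Proposition 2.3, $\mathcal E(\psi_D)+\|\psi_D\|^2/D\le48\mathcal D(g)$ for every $D$. Proposition 2.4 then bounds the expected sum over the bumps. Also by Proposition 2.3, the rough vertices have volume at most $16\mathcal E(g)$.

Suppose that $u$ is caught by $D$. For each $x\in Y$ with $q_D(u,x)\ge2/t_*$, there is a power of two $t\in[1,t_*]$ with $1/t\le q_D(u,x)<2/t$. For this $t$, we have $h_{D,x,t}(u)=1$ and $d(x)/t\ge Q_D(u,x)/2$. The means of these pairs sum to at least $\ell$, so $u\in X_0$ with probability at most $e^{-\ell}\le1/T$. The caught vertices have volume at most $\sum_D\|\psi_D\|^2\lesssim T\,\mathcal D(g)$. ∎

Our shortcuts come from the following theorem of Räcke, Shah and Täubig [RST], with the running time due to Peng [P].

*Given a connected graph $H$ with $n$ vertices and $m$ edges, one can construct in time $m\log^{O(1)}n$ a rooted tree of depth $O(\log n)$ whose nodes are sets of vertices. The root is $V(H)$, the leaves are the single vertices, and the children of each node partition it. With probability at least $1-n^{-2}$, every vector $z$ that satisfies $|z(X)|\le\partial_H(X)$ for all nodes $X$ also satisfies $|z(S)|\le O(\log^4n)\,\partial_H(S)$ for all $S\subseteq V(H)$.*

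**Proposition 2.6 (Shortcuts).** *For every set $R$ of volume at most $k^2$, there is a network $c_R$ on the pairs inside $R$, with energy $\mathcal E_R$, such that:*

- *(a) For every $S$, $\mathcal E_R(\chi_S)$ is at most the number of edges of $G(R)$ with exactly one end in $S$.*
- *(b) For every $f$ and every $\delta>0$, there is a function $g_R$ on $R$ with $|g_R-f|\le\delta$ and*
$$\sum_{uv\in E(G(R))}|g_R(u)-g_R(v)|\lesssim\mathcal E_R(f)/\delta.$$
- *(c) Given $R$, a step of $c_R$ can be sampled in time $\lesssim\mu(R)$.*

*Proof.* We treat separately each component $H$ of $G(R)$ that has $n\ge2$ vertices. Build its tree, and suppress the nodes that have only one child. Let $\gamma\lesssim1$ bound both the factor $O(\log^4n)$ and the number of nodes that contain any one vertex.

For an internal node $X$ and $u\in X$, let $\beta_X(u)$ count the edges of $H$ at $u$ that leave the child of $X$ containing $u$. For a leaf, let $\beta_{\{u\}}(u)$ be the degree of $u$ in $H$. Then $\beta_X(X)\ge\partial_H(X)$ for every node. For an internal node, $\beta_X(X)$ is the sum of $\partial_H$ over its children. Let $\pi_X=\beta_X/\beta_X(X)$.

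For every node $X$ with parent $X^+$, and all $u\ne v$, add weight $\partial_H(X)\pi_X(u)\pi_{X^+}(v)$ to the pair $\{u,v\}$. Call the resulting weights $\hat c$, and their energy $\hat{\mathcal E}$. A node $X\ni u$ puts weight at most $\beta_X(u)$ on $u$ in its role as a child, and at most $\beta_X(u)$ in its role as a parent. So the total weight at $u$ is at most $2\gamma$ times its degree in $H$.

We let $c_R$ be the expectation of $\hat c/(3\gamma^2)$ over the random tree. To take a step, we build one tree and sample from the at most $2\gamma$ terms that involve the current vertex. This proves (c).

To prove (a), we first bound the weight of the pairs that leave a node $X$. The end of such a pair that lies in $X$ comes either from $\pi_X$ in its role as a child, or from $\pi_{X'}$ for a proper ancestor $X'$. As $\beta_{X'}(X)\le\partial_H(X)$, the total is at most $2\gamma\,\partial_H(X)$.

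Now let $z(u)=\sum_v\hat c(u,v)(\chi_S(u)-\chi_S(v))$. We have $|z(X)|\le2\gamma\,\partial_H(X)$ for all nodes, and $z(S)=\hat{\mathcal E}(\chi_S)$. When the construction succeeds, it follows that $\hat{\mathcal E}(\chi_S)\le2\gamma^2\partial_H(S)$. When it fails, we still have $\hat{\mathcal E}(\chi_S)\le\gamma n^2\partial_H(S)$, because the total weight is at most $\gamma n^2$ and $H$ is connected. Taking expectations gives (a).

To prove (b), fix a tree for which $\hat{\mathcal E}(f)$ is at most its expectation. Let $\Delta_X$ be the mean of $f$ under $\pi_X$ minus its mean under $\pi_{X^+}$. By Jensen's inequality, $\sum_X\partial_H(X)\Delta_X^2\le\hat{\mathcal E}(f)$. On $H$, the function $f$ equals a constant plus $\sum_X\Delta_X\chi_X$. Obtain $g_R$ by dropping the terms with $|\Delta_X|\le\delta/\gamma$. This changes each value by at most $\delta$. The sum in (b) over the edges of $H$ is then at most
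$$\sum_{X:\,|\Delta_X|>\delta/\gamma}\partial_H(X)\,|\Delta_X|\le(\gamma/\delta)\,\hat{\mathcal E}(f).\qquad∎$$

**Proposition 2.7 (Trimming).** *Let $C=C_\eta(R)$, and write $\kappa_\eta(Z)=\partial(Z)+\eta\mu(Z)$. For all $U\subseteq R$ and $Z\subseteq V$,*

- *(a) $\kappa_\eta(U-C)\le2\partial(U)$ and $\mu(U-C)\le\partial(U)/\eta$;*
- *(b) $|E(C\cap Z,V-C)|\le|E(C\cap Z,C-Z)|+\eta\mu(C\cap Z)$; and*
- *(c) $\kappa_\eta(Z-C)\le\kappa_\eta(Z)$.*

*Proof.* Comparing $C$ with $C\cup U$ gives
$$|E(U-C,C)|+\eta\mu(U-C)\le|E(U-C,V-C-U)|\le\partial(U),$$
which implies (a). Comparing $C$ with $C-Z$ gives (b). Part (c) follows from (b), because
$$\partial(Z-C)\le\partial(Z)-|E(C\cap Z,C-Z)|+|E(C\cap Z,V-C)|.\qquad∎$$

### 2.3 The Analysis of `Graze`

We fix a level $i\ge1$. We assume that $c^1\le\dots\le c^J$ are safe networks, and that each $c^j$ is $(s_j,A)$-tight, where $A=A_{i-1}$.

The analysis has three steps. In the first we compute the distribution of `Grow`, which shows that the new networks are safe. In the second we identify vertices that a container is almost certain to include. In the third we cover sets by pieces of containers, and deduce that the new networks are tighter than the old ones.

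#### Step 1: Containers are unbiased

**Lemma 2.8 (`Grow`).** *For $R\ne\emptyset$, the call $\mathtt{Grow}(i,u,j,t)$ returns $R$ with probability $w_{j,t}(R)$ if $u\in R$, and with probability 0 otherwise. In particular, $\sum_{R\ni u}w_{j,t}(R)\le1$.*

*Proof.* We use the spine construction for size-biased branching processes [LPP]. Let $\omega$ record the positions of all the particles, and which leaves are kept. Suppose that $\omega$ has root $x$ and $N\ge1$ kept leaves at $u$. Let $\Pr_x[\omega]$ be its probability when the container is generated from $x$.

Fix one of these $N$ leaves. Every move is reversible with respect to the degrees. So, generating the line of ancestors of this leaf upward instead of downward multiplies its probability by $d(x)/d(u)$. Declaring the leaf kept multiplies the probability by $d(u)$. Hence `Grow` selects this leaf and generates $\omega$ with probability $d(x)\Pr_x[\omega]/(Mt)$. The sum over the $N$ leaves cancels the factor $1/N$ in line 5. Summing over $x$ and $\omega$ proves the lemma. ∎

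**Lemma 2.9 (Safety).** *Equation (2) defines a safe network, and `Step` simulates its walk.*

*Proof.* For each label, the containers that include a given vertex, or a given edge, have total weight at most 1. By Proposition 2.6(a), $\sum_Rw_{j,t}(R)c_R$ is therefore a safe network. Averages of safe networks are safe. The claim about `Step` follows from Lemma 2.8. ∎

#### Step 2: What a container includes

A vertex is likely to be reached by the branching walk if, reading the walk backward, each generation spreads out before it strays. We first show that the vertices for which this fails can be covered by functions of small support.

**Definition 2.10.** The *capacity* $\operatorname{cap}_p(X)$ is the infimum of $\mu(X_0)+\sum_a\mathcal D_p(f_a)$, taken over sets $X_0$ and finite families of functions $f_a:V\to[0,1]$ such that $\mu(\operatorname{supp}f_a)\le s_p$ and $X\subseteq X_0\cup\bigcup_a\{f_a=1\}$.

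**Lemma 2.11 (Descent).** *For every $1\le p\le J$ and $f:V\to[0,1]$, there is a function $f'$ with $0\le f'\le f$ such that:*

- *(a) $\mathcal D_p(f')\le\Lambda\,\mathcal D_p(f)$;*
- *(b) $\operatorname{cap}_p(\{f=1\}-\{f'=1\})\le\Lambda\,\mathcal D_p(f)$; and*
- *(c) for every $u\in\operatorname{supp}f'$, there is a $D\in\mathbb T$ with*
$$Q_D^p\big(u,\{y\in\operatorname{supp}f:\ q_D^p(u,y)<8/s_p\}\big)\ge1/4.\tag{5}$$

*Proof.* We work in the network $c^p$. Let $g=[2f]$, and let $B$ be the set of vertices $u$ with $g(u)=1$ for which no $D$ satisfies (5). We claim that every $u\in B$ is caught or rough, for the choices $Y=V$ and $t_*=s_p/4$.

Call $D$ *concentrated* if $Q_D(u,\{y:q_D(u,y)\ge8/s_p\})\ge1/2$. If $T$ is concentrated, then $u$ is caught. Otherwise, let $D$ be the least element of $\mathbb T$ that is not concentrated. Since (5) fails, $Q_D(u,\cdot)$ has mass more than $1/4$ outside $\operatorname{supp}f$. Therefore $g(u)-Q_Dg(u)>1/4$. If $D=1$, then $u$ is rough. If $D>1$, then $D/2$ is concentrated and $\psi_{D/2}(u)=1$, so $u$ is caught.

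By Proposition 2.5, there are bumps $h_a$ and a set $X_0$ such that
$$B\subseteq X_0\cup\bigcup_a\{h_a=1\}\qquad\text{and}\qquad\mu(X_0)+\sum_a\mathcal D_p(h_a)\lesssim\mathcal D_p(f).$$
The support of each bump has volume at most $4t_*=s_p$. Let $h$ be the pointwise maximum of $\chi_{X_0}$ and the $h_a$, so that $\mathcal E(h)\lesssim\mathcal D_p(f)$. Set
$$f'=\big[\min(2f-1,\ 2-2h)\big].$$

Then $f'\le f$ and $\mathcal E(f')\le4\mathcal E(f)+4\mathcal E(h)$, which gives (a). If $f(u)=1$ and $f'(u)<1$, then $h(u)>1/2$. So $X_0$ and the functions $[2h_a]$ establish (b). If $f'(u)>0$, then $g(u)=1$ and $h(u)<1$. Thus $u\notin B$, which gives (c). ∎

**Lemma 2.12 (Reaching a vertex).** *Fix a label $(j,t)$ and a root $x$. Suppose that $f_{j-1}:V\to[0,1]$ is supported on $\{q_D^j(\cdot,x)>1/(4t)\}$ for some $D\in\mathbb T$. For $p=j-1,\dots,1$, let $f_{p-1}$ be obtained from $f_p$ by Lemma 2.11 with index $p$. Then each $u\in\operatorname{supp}f_0$ with $d(u)\le s_j$ belongs to the container rooted at $x$ with probability at least $1-1/T$.*

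*Proof.* We first consider a single branching walk. For $p<j$ and $y\in\operatorname{supp}f_{p-1}$, fix a time $D_p(y)$ that satisfies (5). Call a $p$-move from a parent at $y'$ to a child at $y$ *good* if

- $y\in\operatorname{supp}f_{p-1}$ and $y'\in\operatorname{supp}f_p$,
- the move uses the time $D_p(y)$, and
- $q^p_{D_p(y)}(y,y')<8/s_p$.

Write the probability of this good move as $d(y)\rho_p(y,y')$. Then $\rho_p\le8/s_p$. By (5), the symmetry of $q$, and the bound $|\mathbb T|\le2\ell$,
$$\frac1{8\ell}\le\sum_{y'}\rho_p(y,y')\,d(y')\le1\qquad\text{for }y\in\operatorname{supp}f_{p-1}.$$

Let $\sigma_0=\chi_{\{u\}}$ and $\sigma_p(y')=\sum_y\sigma_{p-1}(y)\rho_p(y,y')d(y')$. The vector $\sigma_p$ is supported on $\operatorname{supp}f_p$, and its total mass lies between $(8\ell)^{-p}$ and 1. Given a particle of generation $p$ at $y'$, a fixed leaf below it is reached by good moves, lies at $u$, and is kept, with probability exactly
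$$\sigma_p(y')/d(y')\le8/s_p.\tag{6}$$

Let $N$ count the kept leaves at $u$ that descend from generation $j-1$ by good moves. A child of the root lands on a given $y\in\operatorname{supp}f_{j-1}$ with probability at least $d(y)/(8\ell t)$. There are $t$ leaves, so $\mathbf E N\ge(8\ell)^{-j}$.

Now condition on one leaf being counted, and on its line of ancestors. For $1\le p<j$, its ancestor of generation $p$ has $t/n_p\le s_p$ leaves below it. By (6), the leaves that branch off at this ancestor contribute at most 8 to the expected count. The leaves that branch off at the root contribute at most $\mathbf EN$. Hence $\mathbf EN^2\le\mathbf EN\,(8j+\mathbf EN)$, and
$$\Pr[N>0]\ge\frac{(\mathbf EN)^2}{\mathbf EN^2}\ge\frac{(8\ell)^{-j}}{9j}.$$
As $M=\Lambda^J$, all $M$ walks miss $u$ with probability at most $1/(2T)$.

It remains to account for the volume limit. Given the positions of the leaves, the total degree of the kept leaves is a sum of independent variables in $[0,k]$, with mean at most $Mt\le16Mk$. By the Chernoff bound, it exceeds $100Mk$ with probability at most $2^{-100M}\le1/(2T)$. ∎

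#### Step 3: Covering and gluing

We form a random family $\mathcal P$ of containers. For each label $(j,t)$ and each root $x$, it has an independent Poisson number of independent containers, with mean $4\ell\,d(x)/t$. Equivalently, each non-empty set $R$ occurs with label $(j,t)$ an independent Poisson number of times, with mean $4\ell M\,w_{j,t}(R)$.

**Definition 2.13.** A *$j$-cover* of $X$ is a collection of sets whose union contains $X$. Each set $U$ in it must be one of the following:

- a single vertex, at cost $\partial(U)$; or
- a subset of a container in $\mathcal P$ with label $(j',t)$ and $j'\le j$, at cost $\partial(U)+At/T$.

We let $\operatorname{cov}_j(X)$ be the least total cost of a $j$-cover of $X$.

**Lemma 2.14 (Covering).** *If $f:V\to[0,1]$ and $\mu(\operatorname{supp}f)\le s_j$, then*
$$\mathbf E\operatorname{cov}_j(\{f=1\})\le\Lambda^{3j}A\,\mathcal D_j(f).$$

*Proof.* We use induction on $j$. The function $\operatorname{cov}_p$ is subadditive. So, for $1\le p<j$ and every fixed set $X$, the inductive hypothesis gives
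$$\mathbf E\operatorname{cov}_p(X)\le\Lambda^{3p}A\operatorname{cap}_p(X).\tag{7}$$

Consider the bumps of $f$ in the network $c^j$, with $Y=\{f\ge1/4\}$ and $t_*=16s_j$. We claim that every $u$ with $f(u)=1$ is caught or rough. If $Q_Df(u)\ge3/4$, then $Q_D(u,Y)\ge2/3$. The vertices $x\in Y$ with $q_D(u,x)<1/(8s_j)$ carry at most $1/8$ of this mass, because $\mu(Y)\le s_j$. So such a $D$ meets the second requirement for being caught. If $Q_Tf(u)\ge3/4$, the claim follows. Otherwise, let $D$ be least with $Q_Df(u)<3/4$. Then $u$ is rough if $D=1$, and is caught by $D/2$ if $D>1$.

We apply Proposition 2.5. For $t>s_{j-1}/4$, we let the draws of $(x,t)$ be the containers of $\mathcal P$ with label $(j,t)$ and root $x$. For smaller $t$, we use fresh randomness. In both cases the draws are independent of the containers of index less than $j$. We cover $X_0$ by single vertices. It remains to cover $\{h=1\}$ for each bump $h=h_{D,x,t}$ that is taken.

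If $t\le s_{j-1}/4$, then $j\ge2$ and $\mu(\operatorname{supp}h)\le s_{j-1}$. By induction, the expected cost is at most $\Lambda^{3j-3}A\,\mathcal D_j(h)$.

Otherwise, the draw comes with a container $R$. As $\operatorname{supp}h\subseteq\operatorname{supp}f$, we may apply the tightness of $c^j$ to $[2h-1]$. It provides a set $U$ with
$$\{h=1\}\subseteq U\subseteq\{h>1/2\}\qquad\text{and}\qquad\partial(U)\le4A\,\mathcal D_j(h).$$
Let $f_{j-1}=[2h]$, which equals 1 on $U$, and define $f_{j-2},\dots,f_0$ as in Lemma 2.12. Set
$$H_0=\{f_0=1\}-R,\qquad H_p=\{f_p=1\}-\{f_{p-1}=1\}\quad(1\le p<j).$$
These sets cover $U-R$. The vertices of $\operatorname{supp}f_0\subseteq\operatorname{supp}f$ have degree at most $s_j$, so Lemma 2.12 gives
$$\mathbf E\,\mu(H_0)\le\|f_0\|^2/T\le4\mathcal D_j(h).$$
The other sets $H_p$ are determined by $h$. Since $\mathcal D_p\le\mathcal D_{p+1}$, Lemma 2.11 gives
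$$\operatorname{cap}_p(H_p)\le4\Lambda^{j-p}\mathcal D_j(h).$$

Cover $H_0$ by single vertices, and cover each other $H_p$ by an optimal $p$-cover. Remove all of these sets from $U$. What remains is a subset of $R$, and its boundary exceeds $\partial(U)$ by at most the cost of the removed sets. Together with the removed sets, it covers $\{h=1\}$. By (7), the expected cost is at most
$$\frac{At}T+A\,\mathcal D_j(h)\Big(12+8\sum_{p=1}^{j-1}\Lambda^{j+2p}\Big)\le\frac{At}T+28\Lambda^{3j-2}A\,\mathcal D_j(h).$$

We now sum over the bumps. The terms $At/T$ have expected total $\lesssim A\mu(Y)/T\le16A\,\mathcal D_j(f)$. Proposition 2.5 bounds the other terms. The expected cost of the cover is thus $\lesssim\Lambda^{3j-2}A\,\mathcal D_j(f)$, which completes the induction. ∎

The next lemma is the source of the improvement. Inside a container, the shortcuts let us round a function with error $\delta$, at a cost proportional to $1/\delta$. The roundings in neighboring containers then nearly agree, so we pay only $O(\delta)$ for each edge that the cover cuts.

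**Lemma 2.15 (Gluing).** *The network $c_i^s$ is $(s,\Lambda^{4J}\sqrt A)$-tight.*

*Proof.* Let $f:V\to[0,1]$ have support of volume at most $s$. Let $j$ be as in (2), and let $\mathcal D'$ be the value of $\mathcal D(f)$ in $c_i^s$. By (2), both $\mathcal D_j(f)$ and the energy $\mathcal E_G(f)$ of $f$ in $c_G$ are at most $3\mathcal D'$.

Let $X=\{f\ge1/2\}$. Lemma 2.14, applied to $[2f]$, and equation (2) give
$$\mathbf E\operatorname{cov}_j(X)\le12\Lambda^{3J}A\,\mathcal D'\qquad\text{and}\qquad\mathbf E\sum_R\mathcal E_R(f)\le12\ell M|\mathcal L|\,\mathcal D'.\tag{8}$$
The sum is over the containers in $\mathcal P$ of index at most $j$.

Order the sets of an optimal $j$-cover of $X$, and assign each covered vertex to the first set that contains it. Let $\delta=1/(8\sqrt A)$. If $u$ is assigned to a subset of the container $R$, set $g(u)=g_R(u)$, with $g_R$ from Proposition 2.6(b). For all other vertices, set $g(u)=f(u)$. Then $|g-f|\le\delta\le1/8$ everywhere.

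For $\tau\in(5/8,7/8)$, the set $U_\tau=\{g>\tau\}$ satisfies $\{f=1\}\subseteq U_\tau\subseteq X$. So, for a uniformly random $\tau$, the mean of $\partial(U_\tau)$ is at most $4\sum|g(u)-g(v)|$, summed over the edges with an end in $X$.

The edges whose ends are assigned to the same set contribute at most $(\Lambda/\delta)\sum_R\mathcal E_R(f)$ to this sum. Every other edge in the sum leaves some set of the cover, so there are at most $\operatorname{cov}_j(X)$ of them. Each of them satisfies
$$|g(u)-g(v)|\le|f(u)-f(v)|+2\delta\le(f(u)-f(v))^2/\delta+3\delta.$$
Thus some $\tau$ has
$$\partial(U_\tau)\le\frac{4\Lambda}\delta\sum_R\mathcal E_R(f)+\frac4\delta\,\mathcal E_G(f)+12\,\delta\operatorname{cov}_j(X).$$
By (8), the expectation of the right-hand side is at most $\Lambda^{4J}\sqrt A\,\mathcal D'$. Some outcome of $\mathcal P$ therefore provides the required set. ∎

### 2.4 Proofs of Theorems 2.1 and 2.2

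*Proof of Theorem 2.2.* The network $c_G$ is safe. To see that it is tight, take $U=\{f^2>\tau\}$ with $\tau$ uniform in $(0,1)$. The mean of $\partial(U)$ is
$$\sum_{uv\in E}|f(u)^2-f(v)^2|\le\sqrt{2\,\mathcal E_G(f)\,\|f\|^2}\le\sqrt T\,\mathcal D(f).$$
Safety and tightness at the higher levels follow by induction from Lemmas 2.9 and 2.15.

For the running time, let $W_0=\Lambda$ and $W_i=\Lambda^{J_i+2}k^{2/J_i}\,T\,W_{i-1}$. We claim that, from any vertex, `Step` at level $i$ takes expected time at most $W_is$, and `Grow` takes expected time at most $W_it$. The second bound includes reading the container and building its shortcuts.

Let $B=k^{1/J_i}$. Since $t>s_{j-1}/4$, we have $n_{p-1}\le8t/s_{p-1}$ for all $p\le j$. A $p$-move takes at most $T$ steps in expectation, and each step has expected cost at most $W_{i-1}s_p$. So all the moves together cost $\lesssim MBT\,W_{i-1}t$.

Apart from the leaf placed in line 2, each leaf adds at most 1 to the expected volume of the container. That volume is therefore at most $Mt+s_j\le(M+4B)t$ in expectation. Hence `Grow` costs at most $\Lambda MBT\,W_{i-1}t$. Within `Step` we have $s_j\le Bs$ and $t\le16Bs$, and the claim follows.

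Finally, $\sum_i2/J_i\le\pi^2/(3b)\le\epsilon/3$ and $T\le1/\phi$. So
$$W_i\le k^{\epsilon/3+o(1)}\phi^{-i}\qquad\text{for all }i\le r.\qquad∎\tag{9}$$

*Proof of Theorem 2.1.* We work at level $r$, where $J=b$, $M=\Lambda^b$ and $A=A_{r-1}$.

There are $k^{o(1)}$ trials, and they are performed in order of increasing $t$. So the time spent through the end of a trial with parameter $t$ is at most $t\,k^{2\epsilon/3+o(1)}\phi^{-r}$. We always have $t\le16k$. If the trial returns $C$, then (C.2) gives $t\le\Gamma\mu(C)$. This proves both time bounds. The rest of (G.1) follows from (C.1), (C.3), the definition of $C_\theta$, and (1).

To prove (G.2), imagine that every trial is run to completion. Say that a trial *hits* if (C.1) and (C.2) hold. Say that it *leaks* if $\mu(R-S)>t/(10\Gamma)$. A trial that hits and does not leak has $\mu(C\cap S)\ge(9/10)\mu(C)$, and so it also satisfies (C.3). It therefore suffices to show that, with probability at least $9/10$, some trial hits, no trial leaks, and no trial exceeds its time limit.

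*Some trial hits.* As $c^J$ is safe and $\phi\le1/T$, we have $\mathcal D_J(\chi_S)\le2\mu(S)/T$. By Lemma 2.14,
$$\mathbf E\operatorname{cov}_J(S)\le2\Lambda^{3b}A\,\mu(S)/T.$$
Call a vertex *served* if it lies in $C_\theta(R)$ for some container $R\in\mathcal P$ whose label $(j,t)$ satisfies $\mu(C_\theta(R))\ge t/\Gamma$.

Consider a set $U\subseteq R$ in an optimal cover of $S$. By Proposition 2.7(a), its unserved vertices have volume at most $\partial(U)/\theta+t/\Gamma$. This is at most $T/(\Gamma A)$ times the cost of $U$. The same bound holds for the single vertices of the cover, since $T/(\Gamma A)\ge1/\theta>1$. So the unserved vertices of $S$ have expected volume at most
$$2\Lambda^{3b}\mu(S)/\Gamma=\mu(S)/100.$$
By Markov's inequality, with probability at least $49/50$ the starting vertex $v$ is one that is served with probability at least $1/2$.

Fix such a $v$. Let $\alpha$ be the sum, over the labels, of the probability that a trial with that label hits. By Lemma 2.8, the expected number of containers in $\mathcal P$ that serve $v$ is $4\ell M\alpha$. Hence $\alpha\ge1/(8\ell M)$. The probability that no trial hits is then at most $e^{-40\ell M\alpha}\le e^{-5}<1/100$.

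*No trial leaks.* We adapt the escaping-mass argument of [ST]. In `Grow`, each leaf is reached from $v$ by at most $2b$ moves, first upward and then downward. These moves take at most $2bT$ steps in expectation, and the numbers of steps are independent of the positions.

Initially the probability of each vertex $u$ is at most $d(u)/\mu(S)$, and every step preserves this bound. By safety, each step goes from $S$ to $V-S$ with probability at most $\phi$. So a leaf lies outside $S$ with probability at most $2bT\phi$, and
$$\mathbf E\,\mu(R-S)\le2bT\phi\cdot Mt.$$
A trial thus leaks with probability at most $20bM\Gamma\,T\phi$. The sum of these probabilities over all trials is $\lesssim\Lambda^{5b}T\phi\le\Lambda^{-b}$, and so it is less than $1/100$.

*No trial is abandoned.* The minimum cut computation costs $k^{o(1)}$ per unit of volume. By (9), a trial takes expected time at most $t\,k^{\epsilon/2}\phi^{-r}$. It exceeds its limit with probability at most $k^{-\epsilon/6}$, and there are only $k^{o(1)}$ trials.

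The probabilities of failure sum to less than $1/10$. ∎

If $S$ is internally well connected, then `Graze` recovers it. Suppose that $|E(Z,S-Z)|\ge100\,\theta\min(\mu(Z),\mu(S-Z))$ for all $Z\subseteq S$. Taking $Z=C\cap S$ shows that the event in (G.2) implies $\mu(S-C)\le\mu(C)/100$.

## 3 Sublinear-Time Graph Partitioning

So far, the family $\mathcal P$ has only appeared in the analysis. We now use it to define a partition of the whole graph. Lemma 2.8 lets us generate the part of the family around a vertex when that vertex is queried. Throughout this section, containers belong to level $r$.

### 3.1 Procedure `Locate`

For each $\eta\in\{1/T,2/T,4/T,\dots,1\}$, let $\mathcal P_\eta$ be an independent copy of $\mathcal P$. Its *clusters* are the sets $C_\eta(R)$ with $R\in\mathcal P_\eta$. Order all the clusters by increasing $\eta$, and break ties by independent random priorities.

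Assign each vertex to the first cluster that contains it. A vertex that lies in no cluster forms a part by itself. This defines a random partition $\Pi$ of $V$. The following procedure reports the part of a vertex, and keeps its records from one query to the next.

> $\mathtt{Locate}(v)$
>
> 1. For each $\eta$ and each label $(j,t)$, call $\mathtt{Grow}(r,v,j,t)$ a Poisson number of times, with mean $4\ell M$.
> 2. Discard every container that is empty or includes a previously queried vertex.
> 3. For each remaining container $R$, compute $C_\eta(R)$ and give it a random priority. At each of its vertices, record the earliest cluster found so far.
> 4. Return the name of the cluster recorded at $v$, or $v$ itself if there is none.

**Lemma 3.1 (`Locate`).** *For any sequence of queries, even an adaptive one, the answers are distributed as if they were read from $\Pi$. Each query takes expected time at most $k^{1+\epsilon}\phi^{-r}$.*

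*Proof.* By Lemma 2.8, line 1 produces each set $R\ni v$ an independent Poisson number of times, with mean $4\ell M\,w_{j,t}(R)$. This is the distribution of the containers of $\mathcal P_\eta$ that include $v$.

The containers that include an earlier query have already been revealed. The others are independent of everything revealed so far. So, after line 2, we know all the containers that include $v$, with the correct joint distribution. The time bound follows from (9), since $t\le16k$ and the expected number of calls is $k^{o(1)}$. ∎

### 3.2 The Partition

**Theorem 3.2 (Partition).** *Suppose that $V$ can be partitioned into sets of volume at most $k$ by cutting at most $\phi\mu(V)$ edges. Then the partition $\Pi$ reported by `Locate` has the following properties.*

- *(P.1) Every part has volume at most $100\Lambda^bk=k\log^{O(1/\epsilon)}k$.*
- *(P.2) The expected number of edges between parts is at most*
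$$\Lambda^{2b}\theta\,\mu(V)\le\phi^{1-2^{-r}}\mu(V)\log^{O(1/\epsilon)}k .$$

*Proof.* Property (P.1) follows from the volume limit on containers, as the hypothesis implies that all degrees are at most $k$.

To prove (P.2), apply Lemma 2.14 to the indicator of each set in the given partition. By safety,
$$\mathbf E\operatorname{cov}_J(V)\le\Lambda^{3b}A\,(2\phi+1/T)\,\mu(V)\le\theta\mu(V).$$

Let $Z_\eta$ be the set of vertices that lie in no cluster of $\mathcal P_\eta$. We claim that
$$\mathbf E\,\kappa_\eta(Z_\eta)\le2\theta\mu(V).\tag{10}$$
Take an optimal cover of $V$ with respect to $\mathcal P_\eta$. Let $Z$ be the union of its single vertices and of the sets $U-C_\eta(R)$, for its other members $U\subseteq R$. The function $\kappa_\eta$ is subadditive, so Proposition 2.7(a) gives $\kappa_\eta(Z)\le2\operatorname{cov}_J(V)$. Removing the clusters of $\mathcal P_\eta$ from $Z$, one at a time, leaves exactly $Z_\eta$. By Proposition 2.7(c), no removal increases $\kappa_\eta$. This proves (10).

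Now consider an edge between two parts. If neither end lies in a cluster, then both ends lie in $Z_1$. By (10), the expected number of such edges is at most $2\theta\mu(V)$.

Otherwise, let $C=C_\eta(R)$ be the first cluster that contains an end of the edge. It contains exactly one end, and that end lies in $Z_{\eta/2}$, where we set $Z_{1/(2T)}=V$. We charge the edge to $C$. By Proposition 2.7(b), the number of edges charged to $C$ is at most
$$|E(C\cap Z_{\eta/2},\,C-Z_{\eta/2})|+\eta\,\mu(C\cap Z_{\eta/2}).$$

The family $\mathcal P_\eta$ is independent of $Z_{\eta/2}$, and each vertex lies in at most $4\ell M|\mathcal L|$ of its containers in expectation. So the expected total charge to its clusters is at most $4\ell M|\mathcal L|\cdot\mathbf E\,\kappa_\eta(Z_{\eta/2})$.

For $\eta>1/T$, we have $\kappa_\eta\le2\kappa_{\eta/2}$, so (10) bounds the last expectation by $4\theta\mu(V)$. For $\eta=1/T$, it equals $\mu(V)/T\le\theta\mu(V)$. Summing over the at most $2\ell$ values of $\eta$ shows that the expected number of edges between parts is $\lesssim\Lambda^b\theta\mu(V)$. Together with (1), this proves (P.2). ∎
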